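# Trading Temperature for Heads: Sharp Limits on Token Recovery from Attention with Gaussian Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

In long contexts attention probabilities vanish, but their log ratios, measured by Aitchison distance, do not. We ask when this surviving distinguishability lets a model recover a token. A target whose key has norm $R$ is placed among $L$ standard Gaussian keys in dimension $d$, and all values are independent Gaussians. This fixed context is read by $H$ softmax heads, each within normalised Aitchison distance $D$ of uniform. For $d,R,H\le L^{o(1)}$, we prove that recovery has a sharp threshold at an explicit value of $\log L$. Above it, no decoder does asymptotically better than guessing, even with infinite precision and adaptive queries. Below it, one ordinary multi-head layer with fixed output weights succeeds. In a fully Gaussian context with $d=o(\log L)$ and $H\ge(\log L)^{2/3}$, the boundary for recovering the top-scoring token is $D+\sqrt H=\sqrt{\tfrac12\log L}$. Logarithmically many nearly uniform heads can therefore replace temperature scaling. The price is precision. For $R^2=2a\log L$ with $a>1$, and $D=o(\sqrt{\log L})$, we find the tolerable output noise with a sharp constant in the exponent. It is smaller than every power of $1/L$.

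## 1. Introduction

Softmax attention divides one unit of mass among all the tokens of a context. With bounded logits, every token's share tends to zero as the context length $L$ grows (Veličković et al., 2025). The usual remedy multiplies the logits by an inverse temperature that increases with $L$. Depending on the model, the critical order is $\sqrt{\log L}$ (Giorlandino & Goldt, 2026), $\log L$ (Chen et al., 2026), or a power of $L$ (Bruno et al., 2026).

Hilton-Jones et al. (2026) separated the size of the probabilities from their ratios. With Gaussian queries and keys, they showed that the normalised Aitchison distance to uniform has a non-zero limit. They concluded that tokens remain distinguishable up to machine precision. They also proved that keeping the largest probability from vanishing requires scaling of order $\Omega(\sqrt{\log L})$.

A model, however, uses its attention probabilities only through the averages of values that they produce. It receives several such averages, and it may amplify or subtract them. Neither a non-zero Aitchison distance nor a vanishing largest probability settles what it can read. This leaves two questions: *1) When can a distinguishable token be recovered from the outputs of attention? 2) Is temperature scaling necessary for this, or can heads and precision take its place?*

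We answer both for Gaussian keys and values, treating Aitchison distance as a budget that each head must respect. The starting point is that a combination of $H$ heads weights the keys by a sum of $H$ exponentials. We determine how strongly such a sum can single out one point against a Gaussian background, in any dimension. Up to lower-order factors, the best choice is an exponential times a Hermite polynomial, and finite differences of the softmax in its temperature produce it.

We make three contributions:

- We find the sharp threshold for recovering a planted token, as a function of context length, target strength, Aitchison distance and number of heads, for $d,R,H\le L^{o(1)}$ (Theorem 3.1). The lower bound covers every decoder, and a standard layer attains it.
- In a fully Gaussian context with $d=o(\log L)$, we show that heads and temperature are exchanged through the sum $D+\sqrt H$ (Theorem 4.1). The positive direction assumes $H\ge(\log L)^{2/3}$.
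- For targets a constant factor above the Gaussian maximum, we find the number of heads and the output precision needed to dispense with $\sqrt{\log L}$ scaling, both with sharp constants (Theorem 5.1).

### Related Work

**Temperature Thresholds** The scaling laws above concern a single softmax distribution, as does the general rule of Hayase & Karakida (2026). Closest to our model, Park (2026) gives sharp thresholds for the attention mass of a planted token among Gaussian distractors, and notes that large mass is sufficient but not necessary for recovering its value. We give the threshold for recovery itself.

**Combining Heads** The Differential Transformer subtracts two attention maps to cancel noise (Ye et al., 2025). Our construction takes this idea to higher order, and our lower bound limits every such cancellation. Amsel et al. (2024) study the trade-off between heads and rank, and Sagitova et al. (2026) study head specialisation. Chakrabarti et al. (2026) obtain precision lower bounds from communication complexity. Our main lower bound allows exact real outputs.

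**Exponential Sums** Bounds that depend on the number of terms, rather than on the coefficients, go back to Turán and to Nazarov (1993). Comparison with coalescing exponents, and averaging over translates, are classical devices in this subject (Borwein & Erdélyi, 1995). Erdélyi et al. (2020) bound Gaussian leverage scores of Fourier sums in one dimension, and Zhang (2026) treats their extrapolation from an interval. We need a bound for real exponents that is dimension-free, has the exact exponential rate, and survives truncation.

## 2. Aitchison Geometry for Multi-Head Readout

**Planted Context** The tokens are indexed by $j=0,\dots,L$. The target key $k_0\in\mathbb R^d$ is deterministic, with $\|k_0\|=R$. The distractor keys $k_1,\dots,k_L$ are i.i.d. $\mathcal N(0,I_d)$. The values $v_0,\dots,v_L$ are i.i.d. $\mathcal N(0,I_{d_v})$ and independent of the keys.

A head with query $q$ and inverse temperature $T$ is described by $w=Tq/\sqrt d$. It computes

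$$p_j(w)=\frac{e^{\langle w,k_j\rangle}}{Z(w)},\qquad Z(w)=\sum_{i=0}^Le^{\langle w,k_i\rangle},\qquad o(w)=\sum_{j=0}^Lp_j(w)v_j .$$

Heads with different linear key maps are included, by taking $k_j$ to be the whole token embedding.

**Aitchison Budget** The normalised Aitchison distance to the uniform vector $\mathbf u$ satisfies

$$\bar d_A(\mathbf p(w),\mathbf u)^2=\operatorname{Var}_j(\log p_j(w))=w^\top\hat\Sigma w,$$

where $\hat\Sigma$ is the empirical covariance of the keys. If $d,R\le L^{o(1)}$, then $\|\hat\Sigma-I_d\|\to0$ in probability, so $\bar d_A=(1+o_P(1))\|w\|$ uniformly in $w$. We therefore impose the budget in the form $\|w\|\le D$, with $D>0$.

**Readers** A *reader* knows all the keys and the index of the target. It chooses $w_1,\dots,w_H$ in turn, each within budget, and observes $o(w_h)+\tau z_h$. The $z_h$ are independent standard Gaussian vectors, and $\tau=0$ unless stated otherwise. Each query may depend on the earlier outputs. The reader then returns any estimate $\hat v$, with *risk* $\mathbb E\|\hat v-v_0\|^2/d_v$. Guessing $\hat v=0$ has risk 1. This covers networks of any depth that read the same keys and values with $H$ heads in total.

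A *standard layer* is the special reader

$$\hat v=\sum_hc_h\big(o(\beta_hk_0/R)+\tau z_h\big),\qquad|\beta_h|\le D,$$

with deterministic $\beta_h$ and $c_h$. It is given the query direction and nothing about the distractors. It *recovers the target* if $\|\hat v-v_0\|^2/d_v\to0$ in probability.

**Proposition 2.1.** *(**Recoverable Share**) Given the keys and everything a reader has seen, each coordinate of $v_0$ has posterior variance $1-\Lambda$, where*

$$\frac1\Lambda=\inf\Big\{\sum_{j}\alpha_j^2+\tau^2\|c\|^2:\ c\in\mathbb R^H,\ \alpha=\sum_hc_h\mathbf p(w_h),\ \alpha_0=1\Big\}.\tag{1}$$

In Equation 1 we have $\alpha_j=f(k_j)$, where $f(x)=\sum_hc_hZ(w_h)^{-1}e^{\langle w_h,x\rangle}$. Recovery thus requires an exponential sum that equals 1 at the target and has a small sum of squares over the distractors.

## 3. Analysis of Token Recovery

For $R,D,m\ge0$, define

$$\Psi(R,D,m)=\frac{R^2}2-\int_{2\sqrt m}^{R-2D}\sqrt{t^2-4m}\,dt,\tag{2}$$

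where the integral is read as zero if $R\le2D+2\sqrt m$. The same integral governs large deviations of the top eigenvalue of a Gaussian random matrix (Ben Arous et al., 2001). Throughout, $d,d_v,R,D,H,\tau$ may depend on $L$, and $c,C$ denote positive absolute constants.

**Theorem 3.1.** *(**Sharp Recovery Threshold**) In the planted context, let $d,R,H\le L^{o(1)}$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\Psi(R,D,H-1)\le(1-\varepsilon)\log L$, then every reader has risk at least $1-L^{-\varepsilon+o(1)}$.*

*(b) If $\Psi(R,D,H-1)\ge(1+\varepsilon)\log L$, then a standard layer with at most $H$ heads recovers the target.*

Part (a) rests on the following inequality, in which the dimension does not appear.

**Proposition 3.2.** *(**Exponential Sums in Gaussian Space**) Let $f(x)=\sum_{h=1}^Hb_he^{\langle w_h,x\rangle}$, with $b_h\in\mathbb R$ and $\|w_h\|\le D$. Suppose $f(x_*)=1$ for some $\|x_*\|\le R$. Then, for $G\sim\mathcal N(0,I_d)$,*

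$$\mathbb E\min\{f(G)^2,1\}\ \ge\ \frac{c\,e^{-\Psi(R,D,H-1)}}{H^{5/2}(1+R)}.$$

*Proof Sketch:* Along the direction of $x_*$, we interpolate $f$ at the eigenvalues of a shifted Gaussian Hermitian matrix. The interpolation weights are bounded by those of polynomials, times an exponential, and averaging them gives $e^{\Psi}$. A rank argument shows that all the other directions together cost only a factor $4H$. The truncation at 1 then lets us pass from the expectation to the actual keys, for all $f$ at once. For Theorem 3.1(b), we take a high-order finite difference of the softmax in its temperature and control the random normaliser at complex temperatures. Appendices A.3 to A.5 give the full proofs.

The lower bound also holds at finite $L$, and beyond Gaussian keys.

**Proposition 3.3.** *(**Arbitrary Keys with Gaussian Noise**) Let the distractors be i.i.d. copies of $Y+G$, where $G\sim\mathcal N(0,I_d)$ is independent of $Y$, and $Y$ has any law with $\|Y-k_0\|\le R$. For all $L\ge2$ and $\tau\ge0$, every reader has risk at least*

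$$1-CH^7d^2(1+R)\,\frac{\log L}{L}\,e^{\Psi(R,D,H-1)}.$$

For example, take any key law supported within distance $\rho$ of the target, add Gaussian noise of size $\varsigma$, and allow $\|w_h\|\le W$. Suppose $d,H,\rho/\varsigma\le L^{o(1)}$. After rescaling, Equation 5 below shows that a risk bounded away from 1 requires

$$2W\rho+H\big(1+\log(1+\rho^2/\varsigma^2)\big)\ge(1-o(1))\log L .$$

If these parameters are all fixed, the outputs eventually carry almost no information about the target, although the log ratios persist.

## 4. Temperature Scaling with Many Heads

We now remove the planted key, which gives the key model of Hilton-Jones et al. (2026). All $L$ keys are standard Gaussian, and the reader may choose its target after seeing them.

**Theorem 4.1.** *(**Head–Temperature Law**) In the fully Gaussian context, let $d=o(\log L)$, and fix $\varepsilon\in(0,1)$.*

*(a) If $D+\sqrt H\le(1-\varepsilon)\sqrt{\tfrac12\log L}$, then the risk of every reader tends to 1, whichever token it targets.*

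*(b) If $D+\sqrt H\ge(1+\varepsilon)\sqrt{\tfrac12\log L}$ and $H\ge(\log L)^{2/3}$, then some reader estimates the value of the top-scoring token in a prescribed direction with risk tending to 0.*

*Proof Sketch:* The longest key has norm $(1+o(1))\sqrt{2\log L}$. At this radius, $\Psi$ reaches $\log L$ to leading order only when the range of integration in Equation 2 closes. In (b), about $(\log L)^{2/3}$ heads separate the top token from the runners-up, which has a lower-order effect on $D+\sqrt H$. See Appendix A.6.

**Comparison with Single-Head Thresholds** Let $R^2=2a\log L$ with $a>1$ fixed. One head places most of its mass on a planted target once $D$ exceeds $R-\sqrt{R^2-2\log L}$ (see Park, 2026). By Theorem 3.1, amplifying its output already recovers the target at half that value, and no decoder does better. The factor of two matches the gap between the fluctuation and freezing thresholds of the Random Energy Model (Bovier et al., 2002).

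Further heads change the order of the required scaling. For $H\ge2$ and $R\gg D+\sqrt H$, the threshold is

$$\log L\sim2DR+(H-1)\log\frac{eR^2}{H-1}.$$

A typical Gaussian key has $R^2\approx d$, so this formula also gives the dependence on the embedding dimension.

## 5. The Cost in Machine Precision

Nearly uniform heads have nearly equal outputs, so their differences are sensitive to error. We model this with the output noise $\tau$, for which $\log(1/\tau)$ is proportional to the number of accurate digits.

For $a>1$, let $\mu=\mu(a)\in(0,\tfrac12)$ be the unique solution of $\Psi(\sqrt{2a},0,\mu)=1$. It tends to $\tfrac12$ as $a\downarrow1$.

**Theorem 5.1.** *(**Recovery without Temperature Scaling**) In the planted context, let $R^2=2a\log L$ with $a>1$ fixed, $d,H\le L^{o(1)}$, and $0<D=o(\sqrt{\log L})$. Fix $\varepsilon\in(0,1)$, and put*

$$H^*=\mu\log L,\qquad B^*=\frac{H^*}2\log\frac{\log L}{D^2}.$$

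*(a) If $H\le(1-\varepsilon)H^*$ or $\log(1/\tau)\le(1-\varepsilon)B^*$, then the risk of every reader tends to 1.*

*(b) If $H\ge(1+\varepsilon)H^*$ and $\log(1/\tau)\ge(1+\varepsilon)B^*$, then a standard layer recovers the target.*

The proof is in Appendix A.7. In this setting, the theorem has three consequences. **1)** At fixed temperature, recovery takes $\Theta(\log L)$ heads and $\Theta(\log L\log\log L)$ digits. **2)** With $O(\log L)$ digits, the scaling $D=\Omega(\sqrt{\log L})$ is necessary for every decoder and every subpolynomial number of heads. This is the order that Hilton-Jones et al. (2026) found for the largest probability of one head. **3)** With $D=1/\log L$ and enough precision, the layer recovers the target while all its logits tend to zero. Both entropy and Aitchison distance then report that every head is uniform.

## 6. Discussion and Conclusion

Non-vanishing log ratios do not guarantee that a token can be read, and vanishing probabilities do not prevent it. In the planted Gaussian context, recovery is decided by comparing $\Psi$ with $\log L$. Temperature and heads both increase $\Psi$, and relying on heads alone costs super-logarithmic precision.

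Our lower bounds concern reading a fixed set of keys and values, so they do not cover layers that re-encode the context. They also use Gaussian values, since one exact real number can encode many discrete ones. Our upper bounds show that suitable weights exist, but not that training finds them. Open problems include a lower bound for keys with no Gaussian component, and the exact trade-off when $D^2$, $H$ and $\log(1/\tau)$ are all of order $\log L$.

## A. Theoretical Derivations

Sections A.1 and A.2 contain preliminaries. Sections A.3 and A.4 prove the lower bounds, and Section A.5 builds the layer. Sections A.6 and A.7 prove Theorems 4.1 and 5.1.

We write $\ell=\log L$, $\gamma=\mathcal N(0,1)$ and $\chi(x)=\min\{x^2,1\}$. The function $\chi$ is 2-Lipschitz and satisfies $\chi(xx')\ge\chi(x)\chi(x')$. The Hermite polynomials are defined by $e^{sx-s^2/2}=\sum_n\mathrm{He}_n(x)s^n/n!$.

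### A.1. Proof of Proposition 2.1

Condition on the keys and on any private randomness of the reader. For each value coordinate, $X=(v_0,\dots,v_L,z_1,\dots,z_H)$ is a standard Gaussian vector. Observation $h$ reveals $\langle a_h,X\rangle$, where $a_h=(\mathbf p(w_h),\tau\mathbf e_h)$ is determined by the earlier observations.

By induction, after $h$ observations these vectors $X$ are conditionally independent Gaussians with covariance $I-P_h$, where $P_h$ projects onto the span of $a_1,\dots,a_h$. Hence $\Lambda=(P_H)_{00}$. Its reciprocal is the least squared norm of a vector in that span whose first coordinate is 1, which is Equation 1. ∎

### A.2. The Rate Function and Hermite Polynomials

From Equation 2, $\Psi$ is continuous and non-decreasing in each argument. It satisfies $\Psi(R,0,0)=0$ and $\Psi(tR,tD,t^2m)=t^2\Psi(R,D,m)$.

When $y:=R-2D\ge2\sqrt m$, put

$$\sigma=\tfrac12\big(y-\sqrt{y^2-4m}\big),\qquad F=D(R-D)+m .$$

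Then $\sigma y=\sigma^2+m$ and $\sigma\le\sqrt m\le y/2$. We have

$$\Psi=2D(R-D)+\psi,\qquad\psi=\sigma^2+m+m\log(m/\sigma^2),\tag{3}$$

with $\psi=0$ if $m=0$. Indeed, as functions of $y$, both $\psi$ and $y^2/2-\int_{2\sqrt m}^y\sqrt{t^2-4m}\,dt$ have derivative $2\sigma$ and equal $2m$ at $y=2\sqrt m$. Since $R-D\ge D+2\sigma$, and $r-\log r\ge1$ for $r=\sigma^2/m$,

$$(D+\sigma)^2\le F\le\Psi/2.\tag{4}$$

In this range $\partial_m\Psi=\log(m/\sigma^2)\le\log(R^2/m)$, and outside it $\partial_m\Psi=0$. Integrating gives, for all parameters,

$$\Psi(R,D,0)\le2DR,\qquad\Psi(R,D,m+1)-\Psi(R,D,m)\le1+\log(1+R^2).\tag{5}$$

**Lemma A.1.** *Let $m\ge0$ be an integer, $y\ge2\sqrt m$, and $K_m(t)=\sum_{n\le m}\mathrm{He}_n(t)^2/n!$.*

*(i) For $|t|\le y$, $K_m(t)\le e\sqrt{m+1}\,e^{\psi}$.*

*(ii) For $m\ge1$ and $t\ge y$, $\mathrm{He}_m(t)\ge(m/\sigma)^me^{\sigma^2/2}$.*

*Proof.* (i) The case $m=0$ is trivial. For $0<r<1$, Mehler's formula gives

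$$K_m(t)\le r^{-m}\sum_{n\ge0}\frac{r^n\mathrm{He}_n(t)^2}{n!}=\frac{r^{-m}}{\sqrt{1-r^2}}\exp\frac{rt^2}{1+r}.$$

Take $r=\sigma^2/(m+1)$. Then $r^{-m}\le e(m/\sigma^2)^m$, $1-r^2\ge1/(m+1)$, and $rt^2/(1+r)\le\sigma^2y^2/(m+\sigma^2)=\sigma^2+m$.

(ii) For $0\le x\le m$, let $\lambda_x=\frac12(y+\sqrt{y^2-4x})$. It decreases in $x$ and satisfies $\lambda_x=y-x/\lambda_x$. The recurrence $\mathrm{He}_{n+1}=t\,\mathrm{He}_n-n\,\mathrm{He}_{n-1}$ gives, by induction, $\mathrm{He}_{n+1}(t)/\mathrm{He}_n(t)\ge\lambda_n$ for $n<m$. Therefore

$$\log\mathrm{He}_m(t)\ge\int_0^m\log\lambda_x\,dx=m\log(m/\sigma)+\sigma^2/2,$$

where we substitute $x=s(y-s)$ and integrate by parts. ∎

### A.3. Proof of Proposition 3.2

The first lemma uses the standard rank argument for nearly diagonal matrices (see Alon, 2009).

**Lemma A.2.** *Let $g$ be a linear combination of $H$ real exponentials on $\mathbb R^n$, with arbitrary exponents and $g(0)=1$. For i.i.d. random vectors $\xi,\xi'$, we have $\mathbb E\chi(g(\xi-\xi'))\ge1/(4H)$.*

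*Proof.* Take i.i.d. copies $\xi_1,\dots,\xi_{2H}$. The vectors $r_i=(g(\xi_j-\xi_i))_j$ lie in the span of the $H$ vectors $(e^{\langle w_h,\xi_j\rangle})_j$. Let $P$ project onto this span, and put $S_i=\sum_{j\ne i}g(\xi_j-\xi_i)^2$. Then $1=\langle r_i,P\mathbf e_i\rangle^2\le(1+S_i)P_{ii}$, so $\sum_i(1+S_i)^{-1}\le H$. Hence

$$H\le\sum_i\frac{S_i}{1+S_i}\le\sum_{i\ne j}\chi(g(\xi_j-\xi_i)).$$

Taking expectations proves the claim. ∎

**Lemma A.3.** *Let $g(t)=\sum_{h=1}^Hb_he^{\beta_ht}$ with real $\beta_h\le D$. For distinct $t_1,\dots,t_H<R$,*

$$|g(R)|\le\sum_he^{D(R-t_h)}|\pi_h|\,|g(t_h)|,\qquad\pi_h=\prod_{i\ne h}\frac{R-t_i}{t_h-t_i}.\tag{6}$$

*With $D=0$, the same bound holds for polynomials $g$ of degree less than $H$.*

*Proof.* The polynomial case is Lagrange interpolation. In the exponential case we may assume the $\beta_h$ are distinct, by merging equal exponents and adding terms with zero coefficient. Let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula (Itzykson & Zuber, 1980) states that

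$$\det[e^{\beta_it_j}]=\frac{\Delta(\beta)\Delta(t)}{\prod_{n<H}n!}\,J(t),\qquad J(t)=\int_{U(H)}\exp\Big(\sum_{i,j}\beta_i|U_{ij}|^2t_j\Big)dU,$$

with $dU$ the Haar probability measure. In particular, the determinant is non-zero. Let $t^{(h)}$ be $t$ with $t_h$ replaced by $R$. Cramer's rule gives

$$g(R)=\sum_hg(t_h)\,\pi_h\,J(t^{(h)})/J(t).$$

Since $\sum_i|U_{ih}|^2=1$, we have $0<J(t^{(h)})\le e^{D(R-t_h)}J(t)$. ∎

**Lemma A.4.** *Let $g$ be as in Lemma A.3, and suppose $y=R-2D>2\sqrt H$. Put $I=[2D-y,R]$. Then*

$$\int_I\chi(g)\,d\gamma\ \ge\ cH^{-3/2}e^{-\Psi(R,D,H-1)}\,\chi(g(R)).$$

*Proof.* By the product inequality for $\chi$, we may assume $g(R)=1$. Let $m=H-1$ and $\nu=\mathcal N(2D,1)$, so that $d\nu=e^{2Dt-2D^2}d\gamma$.

Draw nodes $t_1,\dots,t_H$ with density $\Delta(t)^2/N_H$ with respect to $\nu^{\otimes H}$, where $N_H$ normalises. They are the eigenvalues of the Gaussian Unitary Ensemble, shifted by $2D$. Their one-point function (Mehta, 2004) is

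$$\frac H{N_H}\int\Delta(s,t_2,\dots,t_H)^2\,d\nu^{\otimes m}=K_m(s-2D).$$

Also $\Delta(t)^2\pi_1^2=\Delta(R,t_2,\dots,t_H)^2$. As in volume sampling (Dereziński & Warmuth, 2017), it follows that for every $\varphi\ge0$,

$$\mathbb E\sum_h\varphi(t_h)=\int\varphi(t)K_m(t-2D)\,d\nu,\qquad\mathbb E\sum_h\pi_h^2\varphi(t_h)=K_m(y)\int\varphi\,d\nu.\tag{7}$$

Let $\mathcal E$ be the event that $|t_h-2D|\le2\sqrt H$ for every $h$. It has positive probability for each $H$. As $H\to\infty$, the probability that $\max_ht_h-2D\le2\sqrt H$ tends to the Tracy–Widom value $F_2(0)>0.9$ (Tracy & Widom, 1994). By symmetry and a union bound, $\mathbb P(\mathcal E)\ge c$ for all $H$.

On $\mathcal E$, all nodes lie in the interior of $I$. If some $|g(t_h)|>1$, then $\chi(g(t_h))=1$. Otherwise $g^2=\chi(g)$ at every node, and we apply Cauchy–Schwarz to Equation 6. In both cases,

$$\mathbf 1_{\mathcal E}\le\sum_h\big(1+He^{2D(R-t_h)}\pi_h^2\big)\,\chi(g(t_h))\,\mathbf 1_I(t_h).$$

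Take expectations, using Equation 7, Lemma A.1(i) and $t\le R$ on $I$. This gives

$$c\le(1+H)\,e\sqrt H\,e^{\psi+2D(R-D)}\int_I\chi(g)\,d\gamma .$$

Equation 3 completes the proof. ∎

**The Remaining Range** Suppose $R-2D\le2\sqrt H$. With $m=H-1$, the integral in Equation 2 is at most 4, so $\Psi\ge R^2/2-4$.

For $g(R)=1$, apply Lemma A.2 to $g(R+\cdot)$, with $\xi$ uniform on $[0,1/(1+R)]$. The density of $R+\xi-\xi'$ is at most $1+R$. On its support, the Gaussian density is at least $e^{-R^2/2-1}/\sqrt{2\pi}$. Thus $\int\chi(g)\,d\gamma\ge ce^{-\Psi}/(H(1+R))$.

Together with Lemma A.4, this shows that every exponential sum as in Lemma A.3 satisfies

$$\int\chi(g)\,d\gamma\ge\frac{c\,e^{-\Psi}}{H^{3/2}(1+R)}\,\chi(g(R)).\tag{8}$$

**Higher Dimensions** By monotonicity in $R$ and rotation invariance, assume $x_*=(R,0)\in\mathbb R\times\mathbb R^{d-1}$. Apply Equation 8 to $t\mapsto f(t,z)$ for each $z$, and average over $z\sim\mathcal N(0,I_{d-1})$. Such a $z$ is the difference of two independent $\mathcal N(0,\frac12I_{d-1})$ vectors. Since $f(R,0)=1$, Lemma A.2 gives

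$$\mathbb E\chi(f(R,z))\ge1/(4H).\tag{9}$$

This proves Proposition 3.2. ∎

### A.4. Proof of Proposition 3.3 and Theorem 3.1(a)

We use two published results.

1. Suppose membership in a family of sets with $W$ real parameters is decided by $t$ arithmetic operations, comparisons and exponentials, of which $q$ are exponentials. Then its VC dimension is $O(n^2+n(t+\log n))$, where $n=W(q+1)$. This is the Karpinski–Macintyre bound (Anthony & Bartlett, 1999, Theorem 8.14).
2. Let $P_L$ be the empirical measure of $L$ i.i.d. samples from $P$, and consider a family of VC dimension $V$. With probability at least $1-1/L$, all its sets satisfy $P(S)-P_L(S)\le2\sqrt{P(S)\eta}$, where $\eta=(V\log(2L+1)+\log4L)/L$ (Boucheron et al., 2005, Theorem 5.1). In particular, $P_L(S)\ge P(S)/2-2\eta$.

Consider the sets $\{x:f(x)^2>s\}$, where $f$ ranges over all $H$-term exponential sums. Here $W,t=O(Hd)$ and $q=H$, so $V\le CH^4d^2$. Integrating the second result over $s\in(0,1)$ shows that, with probability at least $1-1/L$,

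$$\sum_{j=1}^Lf(k_j)^2\ \ge\ \frac L2\,\mathbb E\chi(f(k_1))-CH^4d^2\log L\qquad\text{for all such }f.\tag{10}$$

The expectation is taken with $f$ held fixed. Because Equation 10 is uniform in $f$, it covers queries that depend on the keys and on earlier outputs.

Now let $f(k_0)=1$, with exponents within budget. Apply Proposition 3.2 to $f(Y+\cdot)$, conditionally on $Y$. The first term on the right of Equation 10 is then at least

$$S=\frac{cLe^{-\Psi}}{H^{5/2}(1+R)}.$$

If $S\ge2CH^4d^2\log L$, Proposition 2.1 gives a risk of at least $1-1/L-2/S$. Otherwise, the bound in Proposition 3.3 is negative once its constant is large enough. This proves Proposition 3.3. Taking $Y=0$ gives Theorem 3.1(a). ∎

### A.5. Proof of Theorem 3.1(b)

Given the keys, a standard layer has mean squared error per coordinate equal to

$$(\alpha_0-1)^2+\sum_{j\ge1}\alpha_j^2+\tau^2\|c\|^2,\qquad\alpha_j=\sum_hc_hp_j(\beta_hk_0/R).\tag{11}$$

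In this section we write $\bar D>0$ for the budget and reserve $D$ for the part of it that we use.

**Lemma A.5.** *Fix $\epsilon\in(0,0.2]$. Let $R\le L^{o(1)}$, $0\le D\le\bar D$, and let $m\ge0$ be an integer. Suppose that*

$$R\ge2D+2\sqrt m,\qquad(1+\epsilon)\ell\le\Psi(R,D,m)\le1.2\,\ell .$$

*Then a standard layer with $m+1$ heads has $(\alpha_0-1)^2+\sum_{j\ge1}\alpha_j^2\to0$ in probability. If $D=0$, its output weights satisfy*

$$\sum_h|c_h|\le L\,(3\sqrt m/\kappa)^m,\qquad\kappa=\min\{\bar D,\epsilon m/(10R)\}.$$

*Proof.* Use $y,\sigma,F$ from Section A.2. Equation 4 gives $m\le F\le0.6\ell$. Equations 3 and 5 give $\ell\le\Psi\le(2+\log(1+R^2))F$, so $F\to\infty$. We first treat $m\ge1$.

**The Layer** Put $\theta=\epsilon/10$, $s_h=-\kappa h/m$ and $\beta_h=D+s_h$, for $0\le h\le m$. Then $|\beta_h|\le\bar D$. Since $\sigma\ge m/R$, we also have $|s_h|\le\theta\sigma$. Write

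$$[\phi]=\sum_h\frac{\phi(s_h)}{\prod_{i\ne h}(s_h-s_i)}$$

for the divided difference at these nodes.

The scores $x_j=\langle k_j,k_0\rangle/R$ are i.i.d. $\mathcal N(0,1)$ for $j\ge1$, and $x_0=R$. Define

$$E_\beta(x)=e^{\beta x-\beta^2/2},\qquad\phi_x(s)=e^{-Ds}E_{D+s}(x)=E_D(x)\,e^{s(x-2D)-s^2/2},\qquad A=[\phi_R].$$

Take the deterministic output weights $c_h=LA^{-1}e^{-Ds_h}/\prod_{i\ne h}(s_h-s_i)$. Then

$$\alpha_j=\frac1A\Big[\frac{\phi_{x_j}}{1+\zeta}\Big],\qquad\zeta(s)=\frac{E_{D+s}(R)}L+\frac1L\sum_{j\ge1}\big(E_{D+s}(x_j)-1\big).\tag{12}$$

**The Signal** Since $y\ge2\sigma$, the maximum of $|\phi_R|$ on the complex disc $|s|\le\sigma$ is attained at $s=\sigma$. It equals $M=E_D(R)e^{m+\sigma^2/2}$.

By the mean value theorem for divided differences, there is an $s\in[-\kappa,0]$ with

$$m!\,A=E_D(R)\,e^{sy-s^2/2}\,\mathrm{He}_m(y-s)\ \ge\ E_D(R)\,e^{-2\theta m}(m/\sigma)^me^{\sigma^2/2}.\tag{13}$$

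The inequality uses Lemma A.1(ii). As $m!\le e\sqrt m\,(m/e)^m$, we obtain $A\ge M\sigma^{-m}e^{-2\theta m}/(e\sqrt m)$.

Let $\phi$ be analytic on $|s|\le\rho$, where $\rho\ge\sigma$. Cauchy's formula gives $[\phi]=\frac1{2\pi i}\oint\phi(s)\prod_h(s-s_h)^{-1}ds$. On $|s|=\rho$ we have $\prod_h|s-s_h|\ge\rho^{m+1}e^{-2\theta m}$. Hence

$$\frac{|[\phi]|^2}{A^2}\le\frac\Gamma{M^2}\Big(\frac\sigma\rho\Big)^{2m}\operatorname*{avg}_{|s|=\rho}|\phi|^2,\qquad\Gamma=e^2m\,e^{8\theta m}.\tag{14}$$

A Gaussian integral gives $\mathbb E|\phi_{x_1}(s)|^2=e^{D^2+|s|^2}$. For $\phi=\phi_{x_1}$, the expectation of the right side of Equation 14 therefore equals

$$\Gamma e^{-\Psi}\ \text{ when }\rho=\sqrt m,\qquad\qquad\Gamma e^{-2F}\ \text{ when }\rho=\sigma.\tag{15}$$

**The Normaliser** We show that the partition function has no complex zeros in the smaller disc (compare Derrida, 1991). Let $\delta=\sup_{|s|\le\sigma}|\zeta(s)|$. By Equation 4, on this disc $|D+s|\le\sqrt F$ and

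$$|E_{D+s}(R)|\le e^{D\sigma}M=e^{F+(D+\sigma)^2/2}\le e^{1.5F}.$$

The second term of $\zeta$ equals $\sum_{n\ge1}a_n(D+s)^n$, where $a_n=\sum_{j\ge1}\mathrm{He}_n(x_j)/(L\,n!)$ has $\mathbb Ea_n^2=1/(L\,n!)$. Cauchy–Schwarz with weights $1.2^n$ gives $\sum_nF^{n/2}/\sqrt{n!}\le\sqrt6\,e^{0.6F}$. Using $F\le0.6\ell$,

$$\mathbb E\delta\le L^{-1}e^{1.5F}+3L^{-1/2}e^{0.6F}\le4L^{-1/2}e^{0.7F}\le4L^{-0.08}.\tag{16}$$

**The Error** With probability tending to 1, $\delta\le\frac12$. Then $1/(1+\zeta)=1-\omega$, where $\omega$ is analytic and $|\omega|\le2\delta$ on $|s|\le\sigma$. Equation 12 becomes

$$\alpha_j=A^{-1}[\phi_{x_j}]-A^{-1}[\omega\phi_{x_j}].$$

For $j=0$ the first term is exactly 1. For $j\ge1$, bound it by Equation 14 with $\rho=\sqrt m$. For every $j$, bound the second term with $\rho=\sigma$. Equations 15 and 16, with Markov's inequality, give

$$(\alpha_0-1)^2\le4\Gamma\delta^2=O_P(\Gamma L^{-0.16}),$$

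$$\sum_{j\ge1}\alpha_j^2=O_P(\Gamma Le^{-\Psi})+\delta^2\,O_P(\Gamma Le^{-2F})=O_P\big(\Gamma L^{-\epsilon}+\Gamma e^{-0.6F}\big).$$

Finally, $\Gamma\le e^2Fe^{0.8\epsilon F}\le e^2\ell L^{0.48\epsilon}$. Since $\epsilon\le0.2$ and $F\to\infty$, all three terms tend to zero.

If $m=0$, take one head with $\beta_0=D$, and set $[\phi]=\phi(0)$, $A=M=E_D(R)$ and $\Gamma=1$. Here $\sigma=0$ and $\Psi=2F$. The same estimates hold with each circle replaced by the point 0.

If $D=0$, then $m\ge1$ and $\sum_h|c_h|=L(2m/\kappa)^m/(m!A)$. Equation 13 and $\sigma\le\sqrt m$ give $m!A\ge e^{-2\theta m}m^{m/2}$, which proves the bound on the weights. ∎

**Choosing the Parameters** In Theorem 3.1(b) we may assume $\varepsilon\le0.2$. By continuity, there is a $t\in(0,1)$ with

$$\Psi(R,t\bar D,t(H-1))=(1+\varepsilon/2)\ell .$$

This is less than $R^2/2$, because $R^2/2\ge(1+\varepsilon)\ell$. Hence $R>2t\bar D+2\sqrt{t(H-1)}$. Put $D=t\bar D$ and $m=\lfloor t(H-1)\rfloor$. By Equation 5, the rounding lowers $\Psi$ by $o(\ell)$. Lemma A.5 applies with $\epsilon=\varepsilon/4$, and Equation 11 completes the proof. ∎

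### A.6. Proof of Theorem 4.1

**(a)** By Gaussian concentration, with probability tending to 1 all keys have norm at most $R=\sqrt{2\ell}+\sqrt d+1$. With $m=H-1$, the range of integration in Equation 2 has length at least $\varepsilon\sqrt{2\ell}$. Since $\sqrt{t^2-4m}\ge t-2\sqrt m$ there,

$$\Psi\le R^2/2-\varepsilon^2\ell=(1-\varepsilon^2+o(1))\ell .$$

Proposition 3.2 and Equation 10 apply to every admissible $f$ that equals 1 at any one of the keys. They give $\sum_jf(k_j)^2\ge L^{\varepsilon^2-o(1)}$. By Proposition 2.1, $\Lambda\to0$ uniformly over targets and readers.

**(b)** Let $x_j$ be the scores in the prescribed unit direction, with largest values $x_{(1)}>x_{(2)}$. Put $R=\sqrt{2\ell-2\log\ell}$. By standard Gaussian extreme value theory, with probability tending to 1,

$$\max_j|x_j|\le\sqrt{2\ell},\qquad x_{(1)}\ge R,\qquad x_{(1)}-x_{(2)}\ge\ell^{-0.6}.$$

Let $n=\lfloor\ell^{2/3}/2\rfloor$. For large $L$, $D+\sqrt{H-1-n}\ge R/2$. We can therefore choose $D'\in[0,D]$ and an integer $m\le H-1-n$ with

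$$2\sqrt m\le R-2D'\le2\sqrt{m+1}.$$

As in Section A.3, $\Psi(R,D',m)\ge R^2/2-4$.

The function $g(t)=e^{D't-D'^2}\mathrm{He}_m(t-2D')/\sqrt{m!}$ has $\int g^2d\gamma=1$, so $\sum_jg(x_j)^2=O_P(L)$. Lemma A.1(ii), Equation 3 and Stirling's bound give

$$g(x_{(1)})^2\ge\frac{e^{\Psi(R,D',m)}}{e\sqrt{m+1}}\ge cL\ell^{-3/2}.$$

For $m=0$ this holds directly.

Let $Q$ be the Chebyshev polynomial of degree $n$ for the interval $[-\sqrt{2\ell},x_{(2)}]$. Then $|Q|\le1$ at every score except the largest, while

$$Q(x_{(1)})\ge\tfrac12(1+c\ell^{-0.55})^n\ge\exp(\ell^{0.1})$$

for large $L$. For $f=gQ$, it follows that $f(x_{(1)})^2/\sum_jf(x_j)^2\to1$ in probability.

This $f$ is $e^{D't}$ times a polynomial of degree less than $H$. Replace $t$ in that polynomial by $(1-e^{-\eta t})/\eta$. The result is an $H$-term exponential sum that converges to $f$ pointwise as $\eta\downarrow0$, and its exponents lie in $[-D,D]$ for small $\eta$. The reader chooses $\eta$ small enough given the keys, and Proposition 2.1 gives $\Lambda\to1$ in probability. ∎

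### A.7. Proof of Theorem 5.1

The function $\Psi(\sqrt{2a},0,\cdot)$ increases strictly from 0 to $a$ on $[0,a/2]$. By Equation 3, it exceeds $2m$ at every interior point $m$. Thus $\mu$ is well defined and less than $\frac12$. Note also that $B^*/\ell\to\infty$.

**(b)** Choose $\mu'\in(\mu,(1+\varepsilon)\mu)$ with $\mu'<\frac12$ and $\Psi(\sqrt{2a},0,\mu')<1.2$. Apply Lemma A.5 with $m=\lfloor\mu'\ell\rfloor$, with the budget $D$ as $\bar D$, and with the lemma's $D$ equal to 0. For large $L$ we have $\kappa=D$, so

$$\log\sum_h|c_h|\le(\mu'/\mu)B^*+O(\ell).$$

Hence $\tau\|c\|\to0$, and the error in Equation 11 tends to zero in probability.

**(a)** If $H\le(1-\varepsilon)H^*$, the scaling and continuity of $\Psi$ give $\limsup\Psi/\ell<1$, and Proposition 3.3 applies.

Suppose instead that $\log(1/\tau)\le(1-\varepsilon)B^*$. We show that the infimum in Equation 1 diverges. It suffices to consider $c$ with $\tau^2\|c\|^2\le L$. Since $Z(w_h)\ge e^{-DR}$ and $DR=o(\ell)$, the corresponding $f=\sum_hb_he^{\langle w_h,\cdot\rangle}$ has $\sum_h|b_h|\le L/\tau$ for large $L$.

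Write $x=(t,z)$ with $k_0=(R,0)$. Call $z$ *good* if $\langle w_h,(0,z)\rangle\le\ell$ for every $h$. A Gaussian $z$ fails to be good with probability at most $He^{-\ell^2/(2D^2)}\le L^{-2}$.

Choose $\mu'\in((1-\varepsilon)\mu,\mu)$ and $N=\lceil\mu'\ell\rceil$. Let $P_z$ be the Taylor polynomial of $t\mapsto f(t,z)$ at 0, of degree $N-1$. For good $z$ and large $L$,

$$\sup_{|t|\le R}|f(t,z)-P_z(t)|\le\frac{L^2}\tau\,e^{DR}\Big(\frac{eDR}N\Big)^N\le\frac1\tau\,e^{-(\mu'/\mu)B^*+O(\ell)}\le L^{-2}.$$

Since $R>2\sqrt N$, the polynomial case of Lemma A.4 applies on $[-R,R]$. As $\mu'<\mu$, there is a fixed $\eta\in(0,1)$ such that

$$\int_{-R}^R\chi(P_z)\,d\gamma\ge L^{-1+\eta}\chi(P_z(R)).$$

Because $\chi$ is 2-Lipschitz, every good $z$ satisfies

$$\int\chi(f(t,z))\,d\gamma(t)\ge L^{-1+\eta}\chi(f(R,z))-4L^{-2}.$$

Averaging over $z$ and using Equation 9,

$$\mathbb E\chi(f(G))\ge\frac{L^{-1+\eta}}{4H}-5L^{-2}.$$

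On the event of Equation 10, this gives $\sum_{j\ge1}f(k_j)^2\ge L^{\eta-o(1)}$ for all such $f$. Hence $\Lambda\to0$, and the risk tends to 1. ∎
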